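# RANDOMIZED APPROXIMATION OF VARIATIONAL INCLUSIONS: THE COST OF LIPSCHITZ SENSITIVITY IN FINITE AND INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solution of an inclusion with a $\mu$-strongly accretive, $L$-Lipschitz mapping is a Lipschitz function of the data. We study the expected number of evaluations that a randomized method needs if the law of its output is to share this property, in Wasserstein distance. Put $\kappa=L/\mu$. In every $d$-dimensional normed space, $O(\kappa\log(2\kappa)\log(2d/\varepsilon))$ evaluations give relative accuracy $\varepsilon$ with no loss of sensitivity. In Euclidean space $O(k\log(2d/\varepsilon))$ suffice, where $k=\kappa$ for monotone mappings and $k=\sqrt\kappa$ for gradients.

Our main result is that no such method exists in $\ell_2$. Allow the output to be $K\ge2$ times as sensitive as the solution to uniform perturbations of the mapping. For small $\varepsilon$ and $\log(K/\varepsilon)\le c_1k\log(1/\varepsilon)$, with $c_1$ an absolute constant, the least cost over all Borel randomized methods has order
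$$k^2\log^2(1/\varepsilon)\big/\log(K/\varepsilon).$$

**Keywords:** System of variational inclusions; randomized iterative algorithm; stability; sensitivity analysis; Wasserstein distance; oracle complexity.

**AMS Subject Classifications:** 49J40, 47H06, 65K15, 68Q25, 90C31

## 1. Introduction

Since the work of Stampacchia [16], strongly monotone variational inequalities have been solved by turning them into contractions. Dafermos [7] used the same device to study how the solution depends on parameters. Khan [11] applies it to systems of inclusions in $q$-uniformly smooth Banach spaces, where one type of contraction estimate yields existence,ostensibly stable Mann type algorithms, and Lipschitz dependence on parameters.

The contraction method passes Lipschitz dependence on to its iterates, but it is slow. It takes order $\kappa^2$ evaluations to halve the error, against order $\kappa$ for Tseng's method [17]. For gradients the figures are $\kappa$ and, after acceleration, $\sqrt\kappa$ [3]. We ask whether a fast method can retain the sensitivity of the solution if it may perturb its iterates at random.

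The closest earlier work is that of Attia and Koren [1]. Disproving a conjecture of Chen, Jin and Yu [6], they showed that Nesterov's method is exponentially unstable, and asked whether another accelerated method avoids this. In [2] they obtained a nearly optimal method that is uniformly stable for a given sample size. That guarantee concerns one perturbation size, whereas a Lipschitz bound concerns all sizes. Bolte, Pauwels and Vaiter [4] showed that derivatives of heavy ball iterates can diverge. Other obstructions to acceleration are known under inexact oracles [8] and under hypotheses weaker than convexity [10].

Examples against particular iterations say little about randomized methods, because noise can hide an instability. Following Kumabe and Yoshida [12], we measure sensitivity by the Wasserstein distance between output laws.

In Section 2 we show that in dimension $d$ noise hides the instability completely, at a cost logarithmic in $d$. In Sections 3 and 4 we show that in $\ell_2$ randomization gains at most a constant factor, in the range stated in the abstract. In particular, bounded sensitivity squares the factor $k$. The lower bound allows arbitrary adaptive and discontinuous rules, exact finite differences, and random stopping times.

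## 2. System of Variational Inclusions

Let $E$ be a real Banach space and $M:E\to2^E$ an $m$-accretive mapping, with nonexpansive resolvents $J_h^M=(I+hM)^{-1}$.

**Definition 1.** A mapping $F:E\to E$ is *$\mu$-strongly accretive* if $\langle Fx-Fy,j\rangle\ge\mu\|x-y\|$ for every norming functional $j$ of $x-y$. In Hilbert space this is strong monotonicity.

Let $F$ be $\mu$-strongly accretive and $L$-Lipschitz, and consider
$$0\in F(x)+M(x).\tag{1}$$

This contains the system $0\in F_i(x_1,x_2)+M_i(x_i)$, $i=1,2$, to which [11] reduces its problem. Suppose that $F_i$ is Lipschitz, $\alpha_i$-strongly accretive in $x_i$, and $\sigma_i$-Lipschitz in the other variable. In the sum norm one may then take $\mu=\min\{\alpha_1-\sigma_2,\alpha_2-\sigma_1\}$, provided this is positive.

### 2.1. Existence and deterministic approximation

We collect some standard facts.

**Lemma 1.** Problem (1) has a unique solution $x^*$. The distance from any point to $x^*$ can be halved with $A$ evaluations of $F$ and $J_h^M$, where

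(i) $A=O(\kappa\log 2\kappa)$ in every Banach space;

(ii) $A=O(\kappa)$ in Hilbert space;

(iii) $A=O(\sqrt\kappa)$ in Hilbert space, if $F$ is a gradient and $M$ a convex subdifferential.

**Proof.** Let $h=1/(2L)$. The map $y\mapsto J_h^M(x-hFy)$ is a $\frac12$-contraction. Its fixed point $Qx$ is the resolvent of $F+M$ at $x$. So $Q$ has Lipschitz constant at most $(1+h\mu)^{-1}\le1-1/(3\kappa)$, and its fixed point is the unique solution. Starting at $y=x$, $\lceil\log_2 12\kappa\rceil$ inner steps approximate $Qx$ within $\|x-x^*\|/(6\kappa)$. This gives (i).

Tseng's step [17] is $y=J_h^M(x-hFx)$, $x^+=y-h(Fy-Fx)$. For $hL\le1/4$,
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2h\mu\|y-x^*\|^2-(1-h^2L^2)\|x-y\|^2\le(1-h\mu)\|x-x^*\|^2.\tag{2}$$
This gives (ii). After $n$ steps of FISTA the objective gap is at most $2L\|x-x^*\|^2/(n+1)^2$ [3, Theorem 4.4]. Strong convexity now gives (iii). ∎

### 2.2. A randomized algorithm and its sensitivity

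**Definition 2.** For random vectors $X,Y$, the distance $W_1(X,Y)$ is the infimum of $\mathbb E\|X-Y\|$ over all couplings of their laws.

Let $\dim E=d$, $\|x^*\|\le R$ and $0<\varepsilon<1$. Starting from $x_0=0$, Lemma 1 gives points with $\|x_j-x^*\|\le2^{-j}R$. We compute them only when needed, as in the series method of rejection sampling [9].

**Algorithm 1.** Put $j_0=\lceil\log_2(2d/\varepsilon)\rceil$.

1. Draw $Y$ uniformly from the ball with centre $x_{j_0}$ and radius $(\varepsilon+2^{-j_0})R$.
2. Find the first $j\ge j_0$ with $\big|\,\|Y-x_j\|-\varepsilon R\,\big|>2^{-j}R$.
3. If $\|Y-x_j\|<\varepsilon R$, output $Y$. Otherwise return to step 1.

**Theorem 1.** In a $d$-dimensional normed space, the output $\hat x$ of Algorithm 1 is uniformly distributed on the ball of radius $\varepsilon R$ about $x^*$. The expected number of evaluations is at most $A(j_0+24)$. For any two problems (1) with the same $\mu,L,R$,
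$$W_1(\hat x,\hat x')\le\|x^*-x^{*\prime}\|.$$

**Proof.** The sampling ball contains the target ball, and steps 2 and 3 almost surely decide membership in the latter correctly. A draw is accepted with probability at least $(1+1/(2d))^{-d}>1/2$.

A draw still undecided at index $j$ satisfies $\big|\,\|Y-x^*\|/(\varepsilon R)-1\big|\le t$, where $t=2^{j_0-j}/d$. This has probability at most $(1+t)^d-(1-t)^d\le6\cdot2^{j_0-j}$. Thus each draw needs at most 12 further halvings on average, and on average there are at most two draws. Finally, the two output laws are translates of each other. ∎

## 3. Sensitivity in Hilbert Space

From now on $H=\ell_2$ and $M=0$. We use two classes of mappings.

- $\mathcal M$ consists of the $\mu$-strongly monotone, $L$-Lipschitz maps $F:H\to H$ whose zero $x^*(F)$ has norm at most $R$. Here $k=\kappa$.
- $\mathcal P$ consists of the gradients $F=\nabla f$ in $\mathcal M$. Here $k=\sqrt\kappa$, and an evaluation also returns $f(x)-f(0)$.

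**Definition 3.** A *method* is a sequence of Borel rules. From a random seed and the earlier answers, each rule either chooses a point of $H$ at which to evaluate $F$, or stops with an output $\hat x(F)$. Its *cost* is the supremum, over the class, of the expected number of evaluations. It has *accuracy* $\varepsilon$ and *sensitivity* $K$ if, for all $F,F'$ in the class,
$$\mathbb E\|\hat x(F)-x^*(F)\|\le\varepsilon R,\qquad W_1\big(\hat x(F),\hat x(F')\big)\le\frac K\mu\sup_x\|Fx-F'x\|.\tag{3}$$

The exact solution satisfies the second inequality with $K=1$. For a parametric family $F(\cdot,\lambda)$ that is uniformly Lipschitz in $\lambda$, this inequality makes the output law Lipschitz in $\lambda$. We write
$$\ell=\log(1/\varepsilon),\qquad T=\log(K/\varepsilon).$$

**Theorem 2.** There are absolute constants $\varepsilon_0,c_1,C_1>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $K\ge2$ and $T\le c_1k\ell$. On either class, the infimum $N^*$ of the costs of methods with accuracy $\varepsilon$ and sensitivity $K$ satisfies
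$$c_1\frac{k^2\ell^2}{T}\le N^*\le C_1\frac{k^2\ell^2}{T}.$$
The upper bound is attained by a deterministic method.

**Corollary 1.** Let $\varepsilon\le\varepsilon_0$ and $D\ge1$. If a method on $\ell_2$ has accuracy $\varepsilon$, sensitivity $K\ge2$ and cost at most $Dk\ell$, then $K\ge(1/\varepsilon)^{c_1k/D-1}$.

Indeed, either $T>c_1k\ell$, or Theorem 2 gives $T\ge c_1k\ell/D$.

### 3.1. Proof of the upper bound

Normalize $L=1$, and let $\delta=\sup\|F-F'\|$. On $\mathcal M$ the map $I-\mu F$ is a $(1-\mu^2/2)$-contraction. On $\mathcal P$ the map $I-F$ is a $(1-\mu)$-contraction. Iterating gives sensitivity 2 at cost $O(k^2\ell)$, which suffices when $\log K=O(\ell)$.

It remains to obtain, for $1\le s\le k$, cost $O(k^2\ell/s)$ and sensitivity $e^{O(s\ell)}$. We then take $s$ to be a small multiple of $(\log K)/\ell$.

On $\mathcal M$, iterate $x\mapsto x-hF(x-hFx)$ with $h=s\mu/4$. By (2), $n=\lceil2\ell/(h\mu)\rceil$ steps suffice. For two starting points with difference $w$, let $w_1,w_2$ be the differences of the first and second values of $F$. Monotonicity gives $\langle w_2,w-hw_1\rangle\ge0$, so $\|w-hw_2\|^2\le(1+5h^2)\|w\|^2$. Replacing $F$ by $F'$ changes a step by at most $2h\delta$. Hence the sensitivity is at most $2\mu hn\,e^{3nh^2}=e^{O(s\ell)}$.

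On $\mathcal P$, let $S=(I-\nabla f)^b$ with $b=\lceil\kappa/s^2\rceil$. Summing the usual descent inequalities gives
$$f(Sx)-f(y)\le\frac{\|x-y\|^2-\|Sx-y\|^2}{2b}.$$
This is the only property of the basic step used in the proof of [3, Theorem 4.4]. So FISTA with step $S$ halves the error in $\lceil4s\rceil$ steps, after which we restart it. The map $S$ is nonexpansive and changes by at most $\delta/\mu$ when $F$ is replaced by $F'$. Each extrapolation at most triples the largest discrepancy so far. There are $O(s\ell)$ such steps, as required. ∎

## 4. The Lower Bound

Fix a method satisfying (3), with finite cost $\bar N$, and put $N=\lceil\max\{10\bar N,4T\}\rceil$. We shall prove
$$NT\ge c_2k^2\ell^2\tag{4}$$
with $c_2$ absolute. Since $N\le10\bar N+5T$, this gives Theorem 2 when $c_1$ is small.

The hypotheses imply $\kappa\ge1/c_1$. By scaling we may assume that $R=1$, that $L$ is the absolute constant $L_0$ specified below, and that $\mu\le1/4$. Put $c=2\mu$. Let $\omega=i$ for $\mathcal M$ and $\omega=1$ for $\mathcal P$.

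We build a large system with two kinds of unknowns. On the *main* unknowns, accuracy forces the method to produce a good polynomial approximation of $1/(c+\omega t)$. The *probe* unknowns are driven by a tiny perturbation. They meet independent random slopes at distinct queries, so they evaluate a multi-affine form of the same polynomial, which is then shown to be large.

The difficulty is that nearly equal queries meet the same slope and may be combined with huge coefficients. We use the sensitivity assumption itself to remove their effect.

### 4.1. Randomly embedded systems

For each $\tau\in(0,1)$ there are $\vartheta\in(0,1)$ and a smooth $\psi:[0,\infty)\to[0,1]$ such that
$$\psi=0\text{ on }[0,\vartheta],\qquad\psi=1\text{ on }[1,\infty),\qquad|t\psi'|+|t^2\psi''|\le\tau.$$
One takes a slowly varying function of $\log t$.

**Lemma 2.** Let $q_0,q_1$ be smooth functions on a Euclidean space, with Hessians bounded by $D$, that agree to first order on an affine subspace $S$. For $\lambda>0$ put $q=q_0+\psi(\operatorname{dist}(\cdot,S)/\lambda)(q_1-q_0)$. Then
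$$\|\nabla^2q-(1-\psi)\nabla^2q_0-\psi\nabla^2q_1\|\le5D\tau,\qquad|q-q_1|\le D\lambda^2,\qquad\|\nabla q-\nabla q_1\|\le3D\lambda.$$

**Proof.** At distance $t$ from $S$ we have $|q_1-q_0|\le Dt^2$ and $\|\nabla(q_1-q_0)\|\le2Dt$. The gradient and Hessian of the cutoff are bounded by $\tau/t$ and $\tau/t^2$. Apply the product rule. ∎

Let $\mathcal E$ be a finite probability space and $Z=L^2(\mathcal E;\mathbb R\times\mathbb C)$, regarded as a real Euclidean space. At each atom a vector has coordinates $(s,u)$. Put $\Omega(s,u)=(s,\omega u)$. Fix $\xi^*\in Z$ with $\|\xi^*\|\le1/2$.

A smooth $\varphi:Z\to\mathbb R$, with field $\Phi=\Omega\nabla\varphi$, is *admissible* if
$$|\varphi(0)|+\|\nabla\varphi(0)\|\le1,\quad\|\nabla^2\varphi\|\le3,\quad\langle D\Phi\,w,w\rangle\ge-\mu\|w\|^2,\quad\|c\xi^*+\Phi(\xi^*)\|\le\mu\varepsilon.$$
It is *strictly admissible* if the same holds with $2,\ \mu/2,\ \mu\varepsilon/2$ in place of $3,\ \mu,\ \mu\varepsilon$.

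Fix smooth monotone functions $\chi,\chi_0$. The first is 1 on $[0,2]$ and 0 on $[3,\infty)$. The second is 0 on $[0,1]$ and 1 on $[2,\infty)$. For a linear isometry $U:Z\to H$ define
$$F_{\varphi,U}(x)=cx+L_1\chi_0(\|x\|)x+\begin{cases}\chi(\|x\|)\,U\Phi(U^*x)&\text{for }\mathcal M,\\ \nabla\big[\chi(\|x\|)\varphi(U^*x)\big]&\text{for }\mathcal P.\end{cases}$$
Here $L_1$ is an absolute bound for the derivative of the last term when $\varphi$ is admissible. The middle term is the gradient of a convex function, and its derivative is $L_1I$ for $\|x\|\ge2$. So $F_{\varphi,U}$ is $\mu$-strongly monotone and $L_0$-Lipschitz, with $L_0$ absolute. Its zero is within $\varepsilon$ of $U\xi^*$, so it belongs to the class. Also,
$$\sup\|F_{\varphi,U}-F_{\varphi',U}\|\le C\|\varphi-\varphi'\|_{C^1},\tag{5}$$
where the $C^1$ norm is taken on the ball of radius 3. Throughout, $C$ denotes absolute constants.

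As in [5,18], we take $U$ uniformly distributed among the isometries into $\mathbb R^d\subset H$, independently of the seed. This is the randomized form of the resisting oracle of [13]. Queries of norm at least 3 reveal nothing about $U$, and we omit them from the list of queries.

**Lemma 3.** Fix an admissible $\varphi$, an integer $n$, and $\iota\in(0,1)$. Let $x_1,x_2,\dots$ be the first $n$ queries on $F_{\varphi,U}$. If the method stops by then, end the list with its output. Put $\xi_j=U^*x_j$. With probability tending to 1 as $d\to\infty$,
$$\operatorname{dist}\big(\xi_j,\operatorname{span}\{\Phi(\xi_{j'}):j'<j\}\big)\le\iota\|x_j\|\quad\text{for all }j.$$

**Proof.** After the query $x_j$, reveal $\xi_j$ and $Y_j=U\Phi(\xi_j)$. These determine the answer. Let $\bar x_j$ be the projection of $x_j$ on $\mathbb R^d$, and let $V_j$ be the span of $\bar x_1,Y_1,\dots,\bar x_j,Y_j$.

An orthogonal map fixing $V_j$ pointwise changes none of the revealed data. By induction, the conditional law of $U$, given these data and the seed, is invariant under such maps.

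Let $q_j$ be the normalized component of $\bar x_j$ orthogonal to $V_{j-1}$, or zero if there is none. Invariance gives $\mathbb E\|U^*q_j\|^2\le\dim Z/(d-2n)$. The nonzero $q_j$ are orthonormal. So with probability tending to 1, $\|U^*q\|\le\iota\|q\|/2$ throughout their span.

Write $\bar x_j=Y+q$, with $q$ in that span and $Y\in\operatorname{span}\{Y_{j'}:j'<j\}$. Projecting on $(UZ)^\perp$ gives $\|q\|\le2\|x_j\|$. Now apply $U^*$. ∎

**Lemma 4.** Let $\varphi,\varphi^0$ be strictly admissible. Let $S\subset Z$ be a subspace invariant under $\Omega$ and $\nabla\varphi^0$. Then
$$\limsup_{d\to\infty}\ \mathbb E\min\{1,\operatorname{dist}(U^*\hat x(F_{\varphi,U}),S)\}\le\frac{CK}{\mu}\|\varphi-\varphi^0\|_{C^1}.$$

**Proof.** Apply Lemma 2 to $q_0=\varphi^0\circ P_S$ and $q_1=\varphi^0$, where $P_S$ is the orthogonal projection. For small $\tau$ and $\lambda$ we obtain an admissible $\varphi^1$, arbitrarily $C^1$-close to $\varphi^0$. Its field takes values in $S$ at all points within $\vartheta\lambda$ of $S$.

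Use Lemma 3 for $\varphi^1$ with $\iota\le\vartheta\lambda/3$. By induction, all the field values encountered lie in $S$. The expectation in the statement, computed for $\varphi^1$, is therefore at most $\bar N/n+2\iota+o(1)$. Here we used $\mathbb E\|\hat x\|\le2$. Let $d\to\infty$, and then $n\to\infty$ and $\iota\to0$.

For each $U$, the function $x\mapsto\min\{1,\operatorname{dist}(U^*x,S)\}$ is 1-Lipschitz. So (3) and (5) transfer the estimate to $\varphi$. ∎

### 4.2. Two lemmas on polynomials

Define a random slope $\alpha$, with mean $t_0$ and variance $\sigma^2$, and a radius $\rho$, as follows.

- For $\mathcal M$: $\alpha=\pm1$ with equal probabilities, and $\rho=\sqrt{T/N}$.
- For $\mathcal P$: $\rho=T/N$, and $\alpha\in\{0,1\}$ has mean $\rho$.

In both cases $N\rho^2/\sigma^2\le2T$.

**Lemma 5.** There is a finitely supported probability measure $\nu$ on $[t_0-\rho,t_0+\rho]$ with the following property. Let $Q$ be a complex polynomial in at most $N$ variables, affine in each. Suppose that, for independent copies $\alpha_l$ of $\alpha$,
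$$\mathbb E|Q(\alpha_1,\alpha_2,\dots)|^2\le(C_2K)^2,\qquad\int\Big|Q(t,\dots,t)-\frac c{c+\omega t}\Big|^2d\nu\le(C_2\varepsilon)^2.$$
If $12C_2\sqrt\varepsilon\le1$, then (4) holds.

**Proof.** Put $t(v)=t_0-\rho\cos v$, $q(v)=Q(t(v),\dots,t(v))$ and $q_*(v)=c/(c+\omega t(v))$. Expand $Q$ in the orthonormal products of the variables $(\alpha_l-t_0)/\sigma$. For real $v$, Cauchy–Schwarz gives
$$|q(v+i)|\le C_2K(1+4\rho^2/\sigma^2)^{N/2}\le C_2Ke^{4T}.\tag{6}$$

For $\mathcal M$ let $\sinh g=c/\rho$ and $\zeta=ie^{-g}$. For $\mathcal P$ let $\cosh g=1+c/\rho$, $g>0$, and $\zeta=e^{-g}$. Then
$$q_*(v)=\frac c{\omega\rho}\,\frac{2\zeta}{1-\zeta^2}\sum_{j\in\mathbb Z}\zeta^{|j|}e^{ijv}.$$
Put $n=\lceil5T\rceil$ and
$$w(v)=\frac{(1-|\zeta|^2)e^{inv}}{(1-\bar\zeta e^{iv})^2},\qquad I(f)=\frac1{2\pi}\int_0^{2\pi}fw\,dv.$$
The function $|w|$ is a Poisson kernel and has mean 1. A fine Riemann sum gives a measure $\nu$ for which $\frac1{2\pi}\int|f|^2|w|\le2\int|f|^2d\nu$ on the finite-dimensional space spanned by $q_*$ and $1,t,\dots,t^N$. Hence $|I(q-q_*)|\le2C_2\varepsilon$.

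Multiplying the Fourier series gives
$$|I(q_*)|=\frac{2(c/\rho)|\zeta|^{n+1}}{|1-\zeta^2|(1-|\zeta|^2)}.$$
This equals $e^{-ng}/(1+e^{-2g})$ for $\mathcal M$ and $e^{-ng}/(1+e^{-g})^2$ for $\mathcal P$, so it is at least $e^{-ng}/4$. Shifting the contour to $v+i$ and using (6) gives $|I(q)|\le C_2Ke^{4T-n}\le C_2\varepsilon$.

Thus $e^{-ng}\le12C_2\varepsilon\le\sqrt\varepsilon$, and so $12Tg\ge\ell$. Finally, $Tg\le c\sqrt{NT}$ for $\mathcal M$ and $Tg\le\sqrt{2cNT}$ for $\mathcal P$, where $c=2L_0/\kappa$. ∎

A *$\Lambda$-program* is a list of rows $C_l\in\mathbb R^{l-1}$, $1\le l\le p\le N$. After padding with zeros, we require
$$|C_l|_\infty\le\Lambda,\qquad|C_l-C_{l'}|_\infty\ge1/\Lambda\quad(l\ne l').$$
Let $\Theta$ be the set of polynomials of degree less than $N$ with coefficients in $\{1,\dots,100N^{N+2}\}$. Given $\eta>0$ and a polynomial $\theta$, the *clock values* of a program are
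$$\tilde s_l=\eta\sum_{l'<l}C_{ll'}\,\theta(\tilde s_{l'}).$$

**Lemma 6.** There is $\Delta=\Delta(N,\Lambda,\eta)>0$ such that, for every $\Lambda$-program and every $\lambda\in\mathbb R^p$,
$$\Big|\sum_l\lambda_l\theta(\tilde s_l)\Big|\ge\Delta|\lambda|_\infty$$
for all but a fraction $1/(100N^2)$ of $\theta\in\Theta$. Consequently, for at least 99% of $\Theta$, the clock values are pairwise at least $\eta\Delta/\Lambda$ apart.

**Proof.** Each $\theta(\tilde s_l)$ is a polynomial of degree at most $N^N$ in the coefficients of $\theta$. We show by induction that these polynomials are linearly independent.

Suppose the first $l-1$ are. Since the rows differ, $\tilde s_1,\dots,\tilde s_l$ are distinct for some real $\theta$. Add to $\theta$ a multiple of $\prod_{l'<l}(s-\tilde s_{l'})$. This changes $\theta(\tilde s_l)$, but none of $\tilde s_1,\dots,\tilde s_l$ and none of the earlier values of $\theta$. Independence follows.

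By the Schwartz–Zippel lemma [15], a nonzero polynomial of degree $D$ vanishes on at most a fraction $D/n$ of a grid of side $n$. So for $|\lambda|_\infty=1$ the relevant order statistic of $|\sum\lambda_l\theta(\tilde s_l)|$ over $\Theta$ is positive. It is continuous in the program and in $\lambda$, which range over a compact set. For the last assertion, take $\lambda=C_l-C_{l'}$. ∎

### 4.3. Construction of the system

Below, $C_N$ denotes constants depending only on $N$. Fix $\tau=\mu/100$ with its $\psi$ and $\vartheta$, and put
$$\gamma=1/(100N),\qquad G=10(N+1)^24^N,\qquad\Lambda_1=2.$$
Choose a smooth $b:\mathbb R\to[0,1]$ that is supported in $[-\gamma,1+\gamma]$, equals 1 on $[\gamma,1-\gamma]$, and has integer translates summing to 1. Choose a finite $\Pi\subset\mathbb C$ such that every point is within $\vartheta/6$ of $\Pi+\mathbb Z[i]$.

We construct *levels* $m=1,\dots,G$, each of probability $1/G$. At level $m$ write $\Lambda=\Lambda_m$ and $B=(1+\Lambda)^N$. Each smallness requirement in what follows involves only quantities chosen earlier.

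**(a) Clock.** Choose $\eta$ small. In particular, all clock values of $\Lambda$-programs, for $\theta\in\Theta$, are to lie in $[-1,1]$. Take $\Delta$ from Lemma 6. Then choose a small $r<\min\{1/2,\eta\Delta/\Lambda\}$, and let $\mathcal N=\{n\in\mathbb Z:|nr|\le2\}$.

**(b) Labels.** A label consists of independent choices of a uniform $\theta\in\Theta$, a uniform shift $z\in\{0,\gamma,\dots,1-\gamma\}$, and a type with slopes $(\alpha_n)_{n\in\mathcal N}$. The two types have equal probability.

- A *main* label has $\alpha_n=t$ for all $n$, with $t$ distributed according to $\nu$.
- A *probe* label has independent copies $\alpha_n$ of $\alpha$.

**(c) Twins.** Each label is split into equally likely atoms, called its *twins*, indexed by $(\pi_n)\in\Pi^{\mathcal N}$. For $n\notin\mathcal N$ put $\alpha_n=\alpha_0$ and $\pi_n=\pi_0$. Let $w_m$ be the least probability of an atom at this level.

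**(d) Flat discs.** Use Lemma 2 to cut off $|u|^2/2$ to a compactly supported function $h$ on $\mathbb C$, with $h(u)=|u|^2/2$ for $|u|\le B+2$. Choose a small $r'>0$.

For $\pi\in\Pi$, obtain $h_\pi$ from $h$ as follows. At each point $y\in r'(\pi+\mathbb Z[i])$ with $|y|\le B+1$, glue in the tangent plane at $y$, using Lemma 2 with $\lambda=r'/3$. Then
$$\nabla h_\pi(u)=y\quad\text{for }|u-y|\le\vartheta r'/3,\qquad\sup\big(|h_\pi-h|+|\nabla h_\pi-\nabla h|\big)\le2r'.\tag{7}$$
At every point, the Hessians of $h$ and $h_\pi$ are within $5\tau$ of a scalar in $[0,1]$. Note that $w_m$ and the number of labels do not depend on $r'$.

**(e) Next scale.** Choose $\Lambda_{m+1}$ large in terms of all of the above.

After the last level, choose a small $\delta>0$. Put $\delta_e=1$ for main atoms $e$ and $\delta_e=\delta$ for probe atoms. Let $\Gamma_n$ be the tangent line at $nr$ to $\Gamma(s)=\eta\chi(|s|)\int_0^s\theta$. Define
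$$\varphi_e(s,u)=\sum_{n\in\mathbb Z}b\Big(\frac sr-n-z\Big)\Big[\Gamma_n(s)+\alpha_n\delta_e^2h_{\pi_n}(u/\delta_e)\Big]-\mu\delta_e\operatorname{Re}u,\qquad\varphi(\xi)=\mathbb E_e\,\varphi_e(\xi_e).$$
The field $\Phi$ acts atom by atom. Call the interval $s/r-z\in[n+\gamma,n+1-\gamma]$ *plateau $n$*. On it, for $n\in\mathcal N$,
$$\Phi_e(s,u)=\Big(\eta\theta(nr),\ \omega\delta_e\big(\alpha_n\nabla h_{\pi_n}(u/\delta_e)-\mu\big)\Big).\tag{8}$$
Let $\xi^*$ equal $(0,\omega\mu/(c+\omega t))$ on main atoms and zero on probe atoms.

We check that $\varphi$ is strictly admissible. The derivatives of the translates of $b$ sum to zero, so differentiation in $s$ sees only differences of neighbouring brackets.

- We have $\Gamma_n-\Gamma=O(C_N\eta r^2)$ and $\Gamma_n'-\Gamma'=O(C_N\eta r)$ on the relevant support. So the clock terms contribute at most $C_N\eta$ to the first and second derivatives.
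- The other first and second derivatives involving $s$ are at most $C_Nr'/r^2$ on main atoms. On probe atoms they tend uniformly to zero with $\delta$.
- The $uu$ block is within $5\tau$ of a scalar in $[-1,1]$. For $\mathcal P$ this scalar is nonnegative, and for $\mathcal M$ multiplication by $\omega$ makes it skew.

These facts and (7) give all four conditions. They also hold if some of the $h_{\pi_n}$ are replaced by $h$, or if the linear terms of the probes are deleted.

### 4.4. Reduction of a run to a program

Given a program and a further row $C_{p+1}\in\mathbb R^p$, put
$$v_l=\sum_{l'<l}C_{ll'}(\omega\,t_{l'}v_{l'}-1),\qquad P(t_1,\dots,t_p)=v_{p+1}.$$
The polynomial $P$ is affine in each variable.

**Lemma 7.** There is $\iota>0$ with the following property. Let $n\le N$, and let $\xi_1,\dots,\xi_{n+1}\in Z$ have norm at most 3. Suppose that
$$\Big\|\xi_j-\sum_{j'<j}a_{jj'}\Phi(\xi_{j'})\Big\|\le3\iota$$
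for some real coefficients $a_{jj'}$. Then at each of at least 90% of the levels there are a polynomial $P$ as above and a set of at least half of the pairs $(\theta,z)$ such that:

(i) each of these pairs determines distinct indices $n_1,\dots,n_p\in\mathcal N$;

(ii) every label with that pair has a twin $e$ at which the $u$-coordinate of $\xi_{n+1}$ satisfies
$$\Big|\frac u{\omega\mu\delta_e}-P(\alpha_{n_1},\dots,\alpha_{n_p})\Big|\le\varepsilon.$$

**Proof.** We choose $\iota$ last. The errors in the hypothesis, divided by $\delta$, are then as small as we wish at every atom. We call them residuals.

*Step 1: a gap.* There are at most $(N+1)^24^N$ numbers of the form
$$\Big|\sum_{j'\in J_1}a_{j_1j'}-\sum_{j'\in J_2}a_{j_2j'}\Big|,$$
with empty sums allowed. For at least 90% of the levels, none of them lies in $(1/\Lambda_{m+1},1/\Lambda_m)\cup(\Lambda_m,\Lambda_{m+1})$. Fix such a level and write $\Lambda'=\Lambda_{m+1}$.

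Sort the indices $1,\dots,n$ successively into classes. The *row* of $j$ has one entry for each existing class, namely the sum of $a_{jj'}$ over its members $j'<j$. If this row is within $1/\Lambda'$ of the row of the first member of some class, then $j$ joins that class. Otherwise $j$ starts a new class, and by the gap its row is at least $1/\Lambda$ from all those rows.

Let $C_l$ be the row of the first member of class $l$. Let $C_{p+1}$ be the row of $n+1$.

*Step 2: the clock.* Call $z$ *good for $\theta$* if every clock value is at least $2\gamma r$ from $r(z+\mathbb Z)$. For any program and any $\theta$, at most a fraction $5\gamma N=1/20$ of the shifts are not good.

We prove two claims by induction on the indices.

- Every row has entries at most $\Lambda$ in absolute value.
- If $z$ is good for $\theta$ and the program built so far, then at each atom with this pair, every member of class $l$ has its $s$-coordinate on the plateau $n_l$ containing $\tilde s_l$.

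Suppose both hold before $j$, and let $\lambda$ be the row of $j$. By (8), all members of a class give exactly the same clock response. So at such atoms the $s$-coordinate of $\xi_j$ is
$$\eta\sum_l\lambda_l\theta(n_lr)+\text{residual},\qquad\text{where }|\theta(n_lr)-\theta(\tilde s_l)|\le C_Nr.\tag{9}$$

Suppose $|\lambda|_\infty>\Lambda$, so that $|\lambda|_\infty\ge\Lambda'$. Choose $\theta$ by Lemma 6, and a good shift. Since $r$ is small compared with $\Delta$, the coordinate (9) has absolute value at least $\Lambda'\eta\Delta/2-1>3/\sqrt{w_m}$. This contradicts $\|\xi_j\|\le3$. The first claim follows, also for $j=n+1$.

If $j$ belongs to class $l$, then (9) differs from $\tilde s_l$ by at most $C_N\eta(\Lambda r+1/\Lambda')$ plus a residual. By our choices this is at most $\gamma r$, which proves the second claim.

Thus $C_1,\dots,C_p$ is a $\Lambda$-program. By Lemma 6 and $r<\eta\Delta/\Lambda$, at least half of the pairs $(\theta,z)$ have $z$ good and $n_1,\dots,n_p$ distinct.

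*Step 3: a flat twin.* Fix a label with such a pair. For $l=1,\dots,p+1$ define successively
$$\tilde u_l=\sum_{l'<l}C_{ll'}\,\omega(\alpha_{n_{l'}}y_{l'}-\mu).$$
For $l\le p$, choose $\pi_{n_l}\in\Pi$ and $y_l\in r'(\pi_{n_l}+\mathbb Z[i])$ with $|y_l-\tilde u_l|\le\vartheta r'/6$. These choices do not conflict, because the $n_l$ are distinct. Induction gives
$$|\tilde u_l|\le B,\qquad|\tilde u_l-\omega\mu v_l|\le Br',$$
where $v_l$ is evaluated at $t_{l'}=\alpha_{n_{l'}}$.

Take a twin $e$ with these $\pi_{n_l}$. We claim that at $e$ every member of class $l$ has $|u/\delta_e-\tilde u_l|\le\vartheta r'/6$. Suppose this holds before $j$. By (7) and (8), every earlier member of class $l'$ has $u$-response exactly $\omega\delta_e(\alpha_{n_{l'}}y_{l'}-\mu)$. So at index $j$ the discrepancy is at most $N(B+2)/\Lambda'$ plus a residual, which proves the claim.

At index $n+1$, therefore, $u/\delta_e$ equals $\tilde u_{p+1}$ up to a residual. Taking $Br'\le\mu\varepsilon/2$ gives (ii). ∎

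### 4.5. Proof of the lower bound in Theorem 2

Run the method on $F_{\varphi,U}$ with $d$ large, and put $\hat\xi=U^*\hat x$. For each label, let $\bar u$ be the average over its twins of the $u$-coordinate of $\hat\xi$. We show that each of the following five events has probability at least $0.9$.

**(A)** *The method makes at most $N$ queries.* This is Markov's inequality.

**(B)** *$\|\hat x-U\xi^*\|\le11\varepsilon$.* This follows from (3), Markov's inequality and admissibility.

**(C)** *The conclusion of Lemma 3 holds*, with $n=N$ and the $\iota$ of Lemma 7.

**(D)** *The probe $u$-coordinates of $\hat\xi$ have norm at most $CK\delta$ in $Z$.* Let $S$ be the subspace on which these coordinates vanish. Obtain $\varphi^0$ by replacing $h_{\pi_n}$ with $h$ and deleting the linear term on all probe atoms. Then $S$ is invariant, and $\|\varphi-\varphi^0\|_{C^1}\le C\mu\delta$ because $C_Nr'/r\le\mu$ at every level. Apply Lemma 4 and Markov's inequality, noting that $K\delta$ is small.

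**(E)** *At every atom $e$, the $u$-coordinate of $\hat\xi$ is within $\mu\varepsilon\delta_e$ of $\bar u$.* Fix a label at level $m$. Let $S$ be the subspace of vectors that are constant on its twins. Obtain $\varphi^0$ by replacing $h_{\pi_n}$ with $h$ on these twins. They then carry identical functions, so $S$ is invariant, and $\|\varphi-\varphi^0\|_{C^1}\le C_N\delta_er'/r$.

A failure at this label implies $\operatorname{dist}(\hat\xi,S)\ge\sqrt{w_m}\,\mu\varepsilon\delta_e$. By Lemma 4, its probability is at most
$$\frac{C_NKr'}{\mu^2\varepsilon r\sqrt{w_m}}+o(1).$$
The scale $r'$ was chosen after $r$, $w_m$ and the set of labels. We may thus make these probabilities sum to less than $1/(10G)$ at each level.

Fix an outcome in all five events. By (A), (B) and (C), Lemma 7 applies to the queries and the output. Averaging over twins is an orthogonal projection that fixes $\xi^*$. So by (B), (D) and Markov's inequality over the levels, at least 80% of the levels satisfy
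$$\mathbb E_{\rm main}\Big|\bar u-\frac{\omega\mu}{c+\omega t}\Big|^2\le C\varepsilon^2,\qquad\mathbb E_{\rm probe}|\bar u/\delta|^2\le CK^2,\tag{10}$$
where the means are over the labels of that level and type.

Choose a level at which both (10) and the conclusion of Lemma 7 hold. For at least half of the pairs $(\theta,z)$, Lemma 7 and (E) give
$$\Big|\frac{\bar u}{\omega\mu\delta_e}-P(\alpha_{n_1},\dots,\alpha_{n_p})\Big|\le2\varepsilon$$
at every label with that pair.

Given the pair, the slopes $\alpha_{n_l}$ of a probe label are independent copies of $\alpha$, since the $n_l$ are distinct. Those of a main label all equal $t$, which has law $\nu$. Hence (10) shows that $Q=cP$ satisfies the hypotheses of Lemma 5 with an absolute constant $C_2$. For $\varepsilon\le\varepsilon_0$ we obtain (4). ∎

## 5. Conclusion

In dimension $d$, a randomized method can reproduce the sensitivity of the solution in law, at an expected cost logarithmic in $d/\varepsilon$. In $\ell_2$, within the range of Theorem 2, every method with sensitivity $K$ needs order $k^2\ell^2/\log(K/\varepsilon)$ evaluations. So for fixed $K\ge2$, large $\kappa$ and small $\varepsilon$, the classical contraction iteration is optimal up to a constant factor, even among randomized methods.

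The lower bound uses perturbations much smaller than the tolerance, and smooth mappings with no uniform bound on their second derivatives. Its proof gives no useful estimate of the dimension required. For fixed $K$ and $\varepsilon$, Theorem 1 shows that this dimension must be at least exponential in $k$. We do not know whether the factor $\log d$ is necessary in all smaller dimensions.
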